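# FedAdamom Revisited: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdamom is a federated optimizer that chooses a momentum coefficient for each coordinate from the observed updates. Hou et al. state that it reaches stationarity at rate $O(T^{-1/2})$ on smooth non-convex objectives. We show that this statement is false, so it has no proof at full strength. For every fixed choice of the two momentum hyperparameters, there is a two-dimensional problem on which the average squared gradient stays bounded away from zero. We then give a short proof of a corrected theorem for the same algorithm under the same assumptions. The corrected bound contains a noise floor. With exact gradients, full participation and a momentum cap of at least $1/2$, it reduces to the published bound. Finally, we show that shifting one time index in the momentum update removes the floor. All proofs are elementary and self-contained.

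## 1. Introduction

In federated learning (FL), a server trains a model by combining updates that clients compute on their own data. FedAvg [1] averages these updates, and adaptive methods such as FedAdam [2] also rescale them. Hou et al. [3] proposed FedAdamom, which keeps the server learning rate fixed and adapts the momentum coefficient. Their convergence guarantee, Theorem 5 of [3], is the subject of this paper. Their escape-time theorems concern a diffusion approximation and are not treated here.

The difficulty in the analysis is that the coefficient depends on the update it multiplies. With constant momentum, every update eventually enters the model with total weight one, so centered noise cancels. In FedAdamom the total weight is correlated with the noise. The resulting bias does not shrink with the learning rates.

We therefore do not prove the theorem as published. Our contributions are the following:

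- We refute it, under both partial and full participation (Theorem 1).
- We prove a corrected bound for the unchanged algorithm (Theorem 2). Once its coefficients are realized, momentum is a linear averaging filter, and it can be estimated along each sample path. The proof consists of this estimate, a client-drift estimate and one descent inequality. It needs no auxiliary iterates and no bound on the gradients.
- We recover the $O(T^{-1/2})$ rate by a one-line change to the algorithm (Theorem 3).

## 2. Related Work

**Federated Learning.** Non-convex analyses with separate client and server learning rates appear in [2, 4, 5], and our Lemma 1 is a compact form of their drift estimates. Sun et al. [6] allow server momentum to change between stages, following a predetermined schedule tied to the learning rate. Treating momentum as an estimator that tracks the gradient is also an established technique [7, 8]. We apply it pathwise because our coefficients are random. We know of no analysis of FedAdamom other than [3]. Our comparison is with the statement in its main text; we have not examined its supplementary proof.

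**Adaptive Optimization.** The coefficient rule of FedAdamom is close to that of Adai [9]. Adai has an extra scale factor and bias corrections, and we make no claim about it. Reddi et al. [10] showed that gradient-dependent weights can make Adam fail. Zhou et al. [11] explained this through the accumulated weight of each gradient, and [12] gives a recent example. Our counterexample carries this mechanism from learning rates to momentum coefficients. The modification in Section 5.2 is an instance of error feedback, and its proof is the virtual-iterate argument of [13, 14].

## 3. Preliminaries

### 3.1. Problem setting

The objective is $f=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$, with $n\ge2$. We use the assumptions of [3, Section 5.2].

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma_l^2$. Clients draw their samples independently.

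**Assumption 3.** $\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $i$ and $x$.

In round $t$, the server draws a uniformly random set $\mathcal S_t$ of $s$ clients. Each starts at $x^i_{t,0}=x_t$ and takes $K$ steps $x^i_{t,k+1}=x^i_{t,k}-\eta_lg^i_{t,k}$. With $\Delta_t=\frac1s\sum_{i\in\mathcal S_t}(x^i_{t,K}-x_t)$, FedAdamom performs the coordinatewise updates

$$
\begin{cases}
v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2,\\
b_t=\operatorname{Clip}(1-v_t/\bar v_t;\ 0,\ 1-\epsilon),\\
m_t=b_tm_{t-1}+(1-b_t)\Delta_t,\\
x_{t+1}=x_t+\eta m_t.
\end{cases}\tag{1}
$$

Here $\bar v_t$ is the mean of the coordinates of $v_t$, and $b_t$ is the vector written $\beta_{1,t}$ in [3]. We use the usual initialization $m_{-1}=v_{-1}=0$, and set $b_t=0$ if $\bar v_t=0$.

Let $\beta<1$ be a deterministic upper bound for the coordinates of all $b_t$. It plays the role of $\beta_{1,\max}$ in [3], and $\beta=1-\epsilon$ is always admissible. Write

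$$
\gamma=\eta\eta_lK,\qquad \lambda=L\eta_lK,\qquad \rho=\frac{\beta}{1-\beta},\qquad \nu=\frac{n-s}{n-1},
$$

$$
V=\frac{\sigma_l^2+\nu K\sigma_g^2}{sK},\qquad W=\frac{\sigma_l^2}{K}+\sigma_g^2.
$$

The quantity $V$ bounds the sampling variance of one round, and $W$ controls client drift.

### 3.2. The published bound

Put

$$
G^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,\qquad \Theta_0=\mathbb E[f(x_0)-f(x_T)].
$$

For $\eta_l=O(1/(LK\sqrt T))$ and $\eta=O(\sqrt{sK})$, Theorem 5 of [3] asserts

$$
G^2\le O\!\left(\frac{L\Theta_0}{\sqrt{sKT}}+\rho\left(\frac WT+\Psi\right)\right),\tag{2}
$$

where

$$
\Psi=\frac{\nu}{\sqrt{sKT}}\left[\Big(\frac{80}T+4\Big)\sigma_g^2+\Big(\frac{10}{KT}+1\Big)\sigma_l^2\right].
$$

We call $\eta_l=1/(LK\sqrt T)$ and $\eta=\sqrt{sK}$ the *standard rates*. They give $\lambda=1/\sqrt T$ and $L\gamma=\sqrt{sK/T}$.

## 4. Noise-Driven Dynamics of FedAdamom

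This section describes two effects of noise that (2) omits. The proofs are in Appendix A.

### 4.1. Persistent bias

**Theorem 1.** *Fix $\beta_2\in[0,1)$ and $\epsilon\in(0,1)$. There are $\alpha\in(0,\frac12]$ and $T_0$ such that each of the following settings contains a problem on $\mathbb R^2$ that satisfies Assumptions 1–3 and has objective $f(x)=\alpha\sin x^{(1)}$:*

*(a) $n=4$, $s=1$, $\sigma_l=0$, and any $K$;*

*(b) $n=s=2$, $\sigma_g=0$, and $K=1$.*

*On these problems, FedAdamom started at $x_0=0$ satisfies*

$$G^2\ge\alpha^3/16$$

*for all $T\ge T_0$ and all positive learning rates with $\gamma\le\alpha/8$.*

In these examples $|\Theta_0|\le\alpha$ and $\rho\le1/\epsilon$, so the right side of (2) tends to zero. Every schedule allowed in (2) has $\gamma\to0$. Hence (2) is false, even if its hidden constant depends on the problem and on $\beta_2$ and $\epsilon$.

### 4.2. Ordinary variance

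When $d=1$ we have $b_t=0$, so we may take $\beta=0$. All the noise terms in (2) then vanish, although the iterates still fluctuate.

**Proposition 1.** *Fix $L>0$, $\sigma_l$, $\sigma_g$, $K$, an even $n$, and $s\le n$. There is a one-dimensional quadratic problem satisfying Assumptions 1–3 on which the standard rates give $\Theta_0\le0$ and, as $T\to\infty$,*

$$G^2\ge\Big(\frac12-o(1)\Big)\frac{\sigma_l^2+\nu K\sigma_g^2}{\sqrt{sKT}}.$$

A bound valid under Assumptions 1–3 must therefore retain $\sigma_l^2$ under full participation. It must also include the factor $K$ in front of $\nu\sigma_g^2$.

## 5. Corrected Convergence Guarantees

### 5.1. Convergence analysis of the original algorithm

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $\lambda\le\sqrt{1-\beta}/100$, and $L\gamma\le(1-\beta)/100$. Then FedAdamom satisfies*

$$
G^2\le\frac{4\Theta_0}{\gamma T}+6L\gamma V+\frac{2000}{1-\beta}\left(\lambda^2W+\beta^2V\right).\tag{3}
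$$

*In particular, for the standard rates and $T\ge10^4sK/(1-\beta)^2$,*

$$
G^2\le\frac{4L\Theta_0+6(\sigma_l^2+\nu K\sigma_g^2)}{\sqrt{sKT}}
+\frac{2000}{1-\beta}\left(\frac{\sigma_l^2}{KT}+\frac{\sigma_g^2}{T}+\beta^2V\right).\tag{4}
$$

The proof is in Appendix B. We have not optimized the constants.

The bound keeps the quantity $\Theta_0$ of [3] and the first power of $1/(1-\beta)$. For $\beta\ge\frac12$ we have $1/(1-\beta)\le2\rho$, so only the two terms arising from $V$ go beyond (2). Neither can be dropped: Proposition 1 requires the variance term, and Theorem 1 requires a term that does not decay with $T$. When $V=0$ and $\beta\ge\frac12$, inequality (4) is the published bound.

### 5.2. Removing the noise floor

The momentum update in (1) can be written as $m_t=(1-b_t)\big(\frac{b_t}{1-b_t}m_{t-1}+\Delta_t\big)$. Replace $b_t$ by $b_{t-1}$ in the inner fraction. With $r_t=\frac{b_t}{1-b_t}m_t$, the new update is

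$$
m_t=(1-b_t)(r_{t-1}+\Delta_t),\qquad r_t=b_t(r_{t-1}+\Delta_t),\qquad r_{-1}=0.\tag{5}
$$

It agrees with (1) for constant coefficients and has the same memory and communication cost. Because $m_t+r_t=r_{t-1}+\Delta_t$, the coefficients now determine when an update is applied but cannot change its total weight. We empty the buffer in the last round by setting $b_{T-1}=0$, which affects only $x_T$.

**Theorem 3.** *Under the hypotheses of Theorem 2, the algorithm with update (5) satisfies*

$$
G^2\le\frac{4\Theta_0}{\gamma T}+\left(6L\gamma+18\rho^2L^2\gamma^2\right)V+28\lambda^2W.
$$

*For the standard rates and $T\ge10^4sK/(1-\beta)^2$, this reads*

$$
G^2\le\frac{4L\Theta_0+6(\sigma_l^2+\nu K\sigma_g^2)}{\sqrt{sKT}}+\frac{18\rho^2(\sigma_l^2+\nu K\sigma_g^2)+28W}{T}.
$$

The proof is in Appendix C. When $f$ is bounded below, the rate is $O(T^{-1/2})$, and momentum enters the bound only at order $1/T$.

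## 6. Conclusion

The published convergence bound for FedAdamom fails because its momentum coefficients are correlated with the noise. A pathwise estimate gives a short proof of convergence up to a noise floor, and a weight-preserving update removes that floor. We have not determined the sharp dependence of the floor on $\epsilon$, or whether letting $\beta_2\to1$ with $T$ also removes it. Our results are worst-case statements and do not contradict the experiments in [3].

## Appendix

Throughout, let

$$
h_t=\nabla f(x_t),\qquad g_t=-\frac{\Delta_t}{\eta_lK}=\frac1{sK}\sum_{i\in\mathcal S_t}\sum_{k<K}g^i_{t,k},\qquad u_t=-\frac{m_t}{\eta_lK}.
$$

Then (1) gives

$$
u_t=b_tu_{t-1}+(1-b_t)g_t,\qquad x_{t+1}=x_t-\gamma u_t.
$$

Since $b_t$ is unchanged when $v_t$ is rescaled, we may compute $v_t$ from $g_t$ in place of $\Delta_t$.

## A. Proofs of the Lower Bounds

### A.1. Proof of Theorem 1

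Noise in the second coordinate will switch on momentum in the first, but only when the noise in the first is positive.

**Constants.** Since $(1-\beta_2)^2>0$, we can choose $N\ge1$ with

$$q:=1-\beta_2+\beta_2^2(1-\beta_2^N)>\beta_2.$$

Choose $M>0$ with $M^2\beta_2<1<M^2q$. Then choose $\alpha_0\in(0,\frac12]$ with $M^2\beta_2\le(1-\alpha_0)^2$ and $(1+\alpha_0)^2<M^2q$. Set

$$
\kappa=\min\left\{1-\epsilon,\ \frac{M^2q-(1+\alpha_0)^2}{M^2q+(1+\alpha_0)^2}\right\},\qquad
\alpha=\min\{\alpha_0,\ 2^{-N-3}\kappa\},\qquad T_0=2(N+1).
$$

**The problems.** Let $w_1,\dots,w_4$ be $(-1,0)$, $(-1,0)$, $(1,M)$, $(1,-M)$. Their mean is zero.

In setting (a), take $F_i(x)=f(x)+\langle w_i,x\rangle$ with exact gradients. In setting (b), take $F_1=F_2=f$. The first client returns $\nabla f+2w_I$ for a fresh uniform index $I$, and the second returns $\nabla f$.

In both settings Assumptions 1–3 hold with $L=\alpha$, and there are independent uniform signs $\zeta_t$ such that

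$$
|g_t^{(1)}-\zeta_t|\le\alpha,\qquad (g_t^{(2)})^2=M^2\mathbf 1_{\{\zeta_t=1\}}.
$$

By convexity, $|u_t^{(1)}|\le1+\alpha$. The coefficient $b_t^{(1)}$ is the clipped value of $(v_t^{(2)}-v_t^{(1)})/(v_t^{(2)}+v_t^{(1)})$.

**The bias.** If $\zeta_t=-1$, then

$$
v_t^{(2)}\le M^2\beta_2(1-\beta_2^{t+1})\le(1-\alpha)^2(1-\beta_2^{t+1})\le v_t^{(1)}.
$$

Thus $b_t^{(1)}=0$ and $u_t^{(1)}\le-1+\alpha$. It follows that $u_t^{(1)}\le\zeta_t+\alpha$ for either sign of $\zeta_t$, so $\mathbb Eu_t^{(1)}\le\alpha$ for every $t$.

For $t\ge N+1$, the event

$$\zeta_t=1,\qquad\zeta_{t-1}=-1,\qquad\zeta_{t-2}=\dots=\zeta_{t-N-1}=1$$

has probability $2^{-N-2}$. On it, $v_t^{(2)}\ge M^2q$ and $v_t^{(1)}\le(1+\alpha_0)^2$, so $b_t^{(1)}\ge\kappa$. Also $u_{t-1}^{(1)}\le-1+\alpha$, and hence $u_t^{(1)}\le\zeta_t+\alpha-2\kappa$. Therefore

$$\mathbb Eu_t^{(1)}\le\alpha-2^{-N-1}\kappa\le-3\alpha\qquad(t\ge N+1).$$

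Writing $y_t=x_t^{(1)}$, we obtain for $T\ge T_0$

$$
\mathbb Ey_T\ge\alpha\gamma\big(3T-4(N+1)\big)\ge\alpha\gamma T,\qquad |y_{t+1}-y_t|\le2\gamma.
$$

**The gradients.** Let $Q=\frac1T\sum_{t<T}\mathbb E\cos^2y_t$, so that $G^2=\alpha^2Q$. The function $\psi(y)=\frac y2+\frac14\sin2y$ has $\psi'=\cos^2$ and $|\psi''|\le1$. Summing Taylor's inequality along the path gives

$$
\frac{\alpha\gamma T}2-\frac14\le\mathbb E\psi(y_T)\le2\gamma TQ+2\gamma^2T.
$$

Since $\gamma\le\alpha/8$, this yields $Q\ge\frac\alpha8-\frac1{8\gamma T}$.

For $t\le1/(2\gamma)$ we have $|y_t|\le1$ and $\cos^2y_t\ge\frac14$. Hence also $Q\ge\min\{\frac14,\frac1{8\gamma T}\}$. Either $Q\ge\frac14$, or adding the two lower bounds gives $2Q\ge\alpha/8$. In both cases $Q\ge\alpha/16$. ∎

### A.2. Proof of Proposition 1

Take $F_i(x)=Lx^2/2+c_ix$, with half of the $c_i$ equal to $\sigma_g$ and half equal to $-\sigma_g$. Add i.i.d. centered noise $\varepsilon^i_{t,k}$ of variance $\sigma_l^2$ to the gradients. Start at the minimizer $x_0=0$, so that $\Theta_0\le0$.

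Solving the local recursion gives

$$
g_t=\frac1{sK}\sum_{i\in\mathcal S_t}\sum_{k<K}(1-L\eta_l)^{K-1-k}\,(h_t+c_i+\varepsilon^i_{t,k})=ah_t+\chi_t.
$$

All the powers lie in $[1-\lambda,1]$. Thus $a\in[1-\lambda,1]$, and the $\chi_t$ are i.i.d. and centered with variance at least $(1-\lambda)^2V$.

Since $b_t=0$, we have $h_{t+1}=(1-aL\gamma)h_t-L\gamma\chi_t$. For large $T$, it follows that

$$
\mathbb Eh_t^2=\frac{L\gamma\operatorname{Var}\chi_0}{a(2-aL\gamma)}\left(1-(1-aL\gamma)^{2t}\right).
$$

The standard rates give $\lambda\to0$, $L\gamma\to0$ and $L\gamma T\to\infty$. Averaging over $t$ yields $G^2\ge(\frac12-o(1))L\gamma V$. ∎

## B. Convergence of the Original Algorithm

For a random sequence $y$, define the norm

$$\|y\|_T=\Big(\frac1T\sum_{t<T}\mathbb E\|y_t\|^2\Big)^{1/2}.$$

Thus $G=\|h\|_T$. Delaying a sequence by one step, with a zero in front, does not increase this norm. All norms below are finite, because the gradients grow at most linearly and the noise has finite variance.

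### B.1. Client drift

**Lemma 1.** *If $\lambda\le\frac14$, then $g_t=h_t+\xi_t+\delta_t$, where $\xi_t$ is centered given the history before round $t$, and*

$$\|\xi\|_T^2\le V,\qquad\|\delta\|_T^2\le4\lambda^2(G^2+W).$$

*Proof.* Condition on that history. We may imagine that all clients run their local steps and that $\mathcal S_t$ is drawn independently. Put $\varepsilon^i_k=g^i_{t,k}-\nabla F_i(x^i_{t,k})$ and

$$
\xi_t=\frac1s\sum_{i\in\mathcal S_t}\big(\nabla F_i(x_t)-h_t\big)+\frac1{sK}\sum_{i\in\mathcal S_t,\,k<K}\varepsilon^i_k,
$$

$$
\delta_t=\frac1{sK}\sum_{i\in\mathcal S_t,\,k<K}\big(\nabla F_i(x^i_{t,k})-\nabla F_i(x_t)\big).
$$

The first term of $\xi_t$ is a centered sample mean without replacement, so its variance is at most $\nu\sigma_g^2/s$. Given $\mathcal S_t$, the $\varepsilon_k^i$ are centered and orthogonal. Hence $\xi_t$ is centered and $\mathbb E\|\xi_t\|^2\le V$.

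Let $R_i=\max_{k<K}(\mathbb E\|x^i_{t,k}-x_t\|^2)^{1/2}$. Summing the local steps and using the triangle inequality in $L^2$ gives

$$R_i\le\eta_lK\big(\|\nabla F_i(x_t)\|+LR_i+\sigma_l/\sqrt K\big).$$

Since $\lambda\le\frac14$, we get $L^2R_i^2\le4\lambda^2(\|\nabla F_i(x_t)\|^2+\sigma_l^2/K)$. Jensen's inequality and Assumption 3 now give

$$\mathbb E\|\delta_t\|^2\le\frac1n\sum_iL^2R_i^2\le4\lambda^2(\|h_t\|^2+W).$$

Take expectations and average over $t$. ∎

### B.2. Momentum error

**Lemma 2.** *With $e=g-h$ and $\mu=\beta/\sqrt{1-\beta}$,*

$$\|u-g\|_T\le\tfrac12G+\tfrac32\rho L\gamma\|u\|_T+4\mu\|e\|_T.$$

*Proof.* On each sample path, define a linear map $A$ by $(Ay)_{-1}=0$ and

$$(Ay)_t=b_t(Ay)_{t-1}+(1-b_t)y_t.$$

Then $u-g=(Ae-e)+(Ah-h)$.

*The noise.* Coordinatewise convexity gives $\|(Ae)_t\|^2\le\beta\|(Ae)_{t-1}\|^2+\|e_t\|^2$, so $\|Ae\|_T\le\|e\|_T/\sqrt{1-\beta}$. Since $(Ae-e)_t=b_t((Ae)_{t-1}-e_t)$,

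$$\|Ae-e\|_T\le2\mu\|e\|_T.\tag{6}$$

*The gradient.* The sequence $p=Ah-h$ satisfies $p_0=-b_0h_0$ and $p_t=b_t(p_{t-1}+h_{t-1}-h_t)$. Thus

$$
\|p_t\|\le\beta^t\|b_0h_0\|+c_t,\qquad c_t:=\sum_{k=1}^t\beta^{t-k+1}\|h_k-h_{k-1}\|.
$$

Smoothness gives $c_t\le\beta(c_{t-1}+L\gamma\|u_{t-1}\|)$, so $\|c\|_T\le\rho L\gamma\|u\|_T$.

*The initial term.* If $g_0\ne0$, put $a_j=d\,(g_0^{(j)})^2/\|g_0\|^2$. By (1), $b_0^{(j)}\le(1-a_j)_+$. Since $a(1-a)_+^2\le\frac14$ for $a\ge0$, we get $\|b_0g_0\|\le\min\{\frac12,\beta\}\|g_0\|$. This also holds if $g_0=0$. Using $g_0=h_0+e_0$, we obtain

$$\|b_0h_0\|\le\tfrac12\|h_0\|+2\beta\|e_0\|.$$

The triangle inequality gives $\beta^t\|h_0\|\le\|h_t\|+c_t$, and therefore

$$\|p_t\|\le\tfrac12\|h_t\|+\tfrac32c_t+2\beta^{t+1}\|e_0\|.$$

Finally, $\sum_{t\ge0}\beta^{2t+2}\le\mu^2$ and $\mathbb E\|e_0\|^2\le T\|e\|_T^2$. Hence $\|p\|_T\le\frac12G+\frac32\rho L\gamma\|u\|_T+2\mu\|e\|_T$. Adding (6) proves the lemma. ∎

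### B.3. Proof of Theorem 2

Let $U=\|u\|_T$ and $P=\|u-h-\xi\|_T$, so that $U\le G+\sqrt V+P$. Smoothness gives

$$f(x_{t+1})\le f(x_t)-\gamma\langle h_t,u_t\rangle+\tfrac12L\gamma^2\|u_t\|^2.$$

Sum over $t$, and use $\mathbb E\langle h_t,\xi_t\rangle=0$ and Cauchy–Schwarz:

$$G^2\le\frac{\Theta_0}{\gamma T}+GP+\frac{L\gamma}2U^2.\tag{7}$$

Since $u-h-\xi=(u-g)+\delta$, Lemmas 1 and 2 give

$$
P\le\tfrac12G+\tfrac32\rho L\gamma\,(G+\sqrt V+P)+4\mu\sqrt V+2\lambda(1+4\mu)(G+\sqrt W).
$$

The step-size conditions imply

$$
\rho L\gamma\le\frac{\min\{1,\mu\}}{100},\qquad 2\lambda(1+4\mu)\le\frac{10\lambda}{\sqrt{1-\beta}}\le\frac1{10}.
$$

Thus $0.985P\le0.615G+4.015\mu\sqrt V+10\lambda\sqrt{W/(1-\beta)}$, and so

$$
P\le\tfrac58G+Z,\qquad Z:=\frac{5\beta\sqrt V+11\lambda\sqrt W}{\sqrt{1-\beta}}.
$$

It follows that $U^2\le8G^2+3V+3Z^2$ and $GP\le(\frac58+\frac1{12})G^2+3Z^2$. Substituting in (7) and using $L\gamma\le\frac1{100}$,

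$$
G^2\le\frac{\Theta_0}{\gamma T}+\Big(\frac58+\frac1{12}+\frac1{25}\Big)G^2+\frac32L\gamma V+3.015Z^2.
$$

The coefficient in parentheses is below $\frac34$, and $Z^2\le146(\beta^2V+\lambda^2W)/(1-\beta)$. Rearranging gives (3), and the standard rates give (4). ∎

## C. Proof of Theorem 3

Lemma 1 does not use the server update, so it still applies. Put $z_t=x_t+\eta r_{t-1}$. By (5),

$$z_{t+1}=z_t-\gamma g_t,\qquad z_0=x_0,\qquad z_T=x_T.$$

Moreover, $\|\eta r_t\|\le\beta(\|\eta r_{t-1}\|+\gamma\|g_t\|)$. Hence $\omega_t=\nabla f(z_t)-h_t$ satisfies $\|\omega\|_T\le\rho L\gamma\|g\|_T$.

The point $z_t$ is determined before round $t$, so Young's inequality gives

$$
\mathbb E\langle\nabla f(z_t),g_t\rangle=\mathbb E\langle h_t+\omega_t,h_t+\delta_t\rangle
\ge\mathbb E\left[\tfrac12\|h_t\|^2-\tfrac32\|\omega_t\|^2-\tfrac32\|\delta_t\|^2\right].
$$

Sum the smoothness inequality along $z_t$, and use $\|g\|_T^2\le3(G^2+V+\|\delta\|_T^2)$. With $a=\frac32L\gamma+\frac92(\rho L\gamma)^2\le\frac1{50}$, we obtain

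$$
\begin{aligned}
\tfrac12G^2&\le\frac{\Theta_0}{\gamma T}+a(G^2+V)+\Big(\frac32+a\Big)\|\delta\|_T^2\\
&\le\frac{\Theta_0}{\gamma T}+a(G^2+V)+7\lambda^2(G^2+W).
\end{aligned}
$$

Since $a+7\lambda^2\le\frac14$, it follows that $G^2\le4\Theta_0/(\gamma T)+4aV+28\lambda^2W$. ∎
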